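# Trainability of Tree Tensor Quantum Neural Networks: Global Convergence and the Optimal Trade-off Between Rounds and Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum neural networks with the tree tensor structure (TT-QNNs) can have polynomially large gradients at a random initialization. This does not say whether training reaches a good classifier, or how many training rounds are needed. We settle both questions for the binary classification of quantum data generated by a uniformly random $n$-qubit TT-QNN. One sweep of coordinate descent from a uniformly random initialization reaches accuracy $1-\varepsilon$ in polynomial time, including shot noise. The training is nevertheless inherently sequential. With $r\ge 36\log^2 n$ rounds of interaction with the quantum device, the optimal number of samples is $n^{\Theta(1+\log n/\log r)}$. The lower bound is unconditional. It allows unlimited classical computation and arbitrary joint measurements on any constant number of samples. Hence every such learner with polynomially many samples needs $n^{\Omega(1)}$ rounds.

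## 1 Introduction

A quantum neural network (QNN) is trained in a loop. A quantum device measures the data, a classical computer updates the parameters, and the device measures again. For deep random circuits this fails because the gradient is exponentially small [2]. Zhang, Hsieh, Liu and Tao [1] showed that a binary tree of CNOT gates and $R_Y$ rotations avoids such barren plateaus. Its mean squared gradient is $\Omega(\log n/n)$ times a quantity determined by the input state.

A gradient bound describes only the first step of training, and two objections have since been raised to this kind of guarantee. First, a landscape with large gradients can be full of traps [6, 7]. Second, the structure that keeps the gradient large may make the loop unnecessary: one could measure the data once and train a classical surrogate [9, 10].

We examine both objections for the network of [1], without changing its gates or its initialization. The data come from an unknown *teacher* network of the same architecture, with uniformly random angles.

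**Theorem 1.1 (Informal).** *Consider classifying the data of a uniformly random $n$-qubit TT-QNN.*

1. *A randomly initialized TT-QNN reaches accuracy $1-\varepsilon$ with high probability after one update of each parameter, using $\mathrm{poly}(n,1/\varepsilon)$ samples and time.*
2. *Let $N(n,r)$ be the least number of samples with which any $r$-round learner, measuring $O(1)$ samples at a time, has expected accuracy at least $2/3$. For all $r\ge 36\log^2 n$,*
$$N(n,r)=n^{\Theta(1+\log n/\log r)}.$$
*The lower bound holds for every $r\ge1$, with $\log(2r)$ in place of $\log r$.*

The contributions are as follows.

- We prove convergence to a global optimum for a QNN with only $2n-1$ parameters. The guarantee covers every teacher that satisfies an explicit conditioning bound.
- We lower bound the number of training rounds for every optimizer. Below the bound, the accuracy is $1/2+o(1)$.
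- We give a parallel training schedule that matches this bound up to a constant factor in the exponent.

Section 2 gives notation and related works. Section 3 states the results, Section 4 applies them to common training methods, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminary

### 2.1 Notations

Logarithms have base 2. The Pauli matrices are $X,Y,Z$, and $\tau$ is the trace divided by the dimension. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. A measurement is a POVM $\{M_x\}$. For continuous outcomes, sums over $x$ are read as integrals.

Let $n=2^h$. A *node* is a binary string $u$ of length at most $h$, and its *height* is $h-|u|$. The root is the empty string $\varnothing$, and the $n$ leaves are the qubits. The *spine* of $u$ consists of $u,u0,u00,\dots$ down to a leaf. The set of *right turns* of $u$ is
$$R(u)=\{v: v1\text{ is a prefix of }u\}.$$
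For $v\in R(u)$, the subtree rooted at $v0$ is a *side subtree* of $u$.

### 2.2 Related Works

Tree classifiers were proposed in [3, 4], and gradient bounds for hierarchical circuits appear in [1, 5]. Training variational circuits is NP-hard in general [6], and shallow models can have many traps [7]. Convergence is known for heavily overparameterized circuits [8]. Recent works study benign landscapes of tensor networks [17, 18], and [18] shows that these can coexist with hardness of learning. Pure tree tensor states can be learned by tomographic methods [19]. Our class states have rank $2^{n-1}$, so those fidelity guarantees do not apply.

Cerezo et al. [9] argue that models without barren plateaus can often be simulated after one phase of data acquisition. This is supported by simulation bounds at random parameters [11]. Bermejo et al. [10] train such surrogates for quantum convolutional networks and ask for datasets on which they fail.

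Exponential limitations of nonadaptive measurements are known for other tasks [12, 13, 14, 15]. Those lower bounds concern a single round, and two rounds suffice in [13, 15]. Chen, Gong and Zhang [13] ask for natural tasks in which more rounds help. Trade-offs between adaptivity and samples are known for Gaussian tomography, where the dependence on the energy becomes doubly logarithmic [16]. Our one-round gap is only quasi-polynomial. The new feature relative to these works is that *polynomially many* rounds are necessary, on typical instances of a standard architecture.

Several tools are borrowed. The coordinate update is from [20, 21]. The quantity $\nu$ in Appendix A is of the type used for single-copy lower bounds in [22]. Revealing hidden parameters round by round is a standard method in parallel optimization [23]. The counting step in Lemma C.4 is an argument of Sauer–Shelah type.

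## 3 Quantum Neural Networks

### 3.1 The Tree Tensor Structure and the Classification Task

Each node $u$ carries a rotation $e^{-i\theta_uY/2}$. At a leaf it acts on the corresponding qubit. At an inner node, a CNOT is applied first, with the output wire of $u1$ as control and that of $u0$ as target. The rotation then acts on the target, which becomes the output wire of $u$. The output wire of the root is measured in the $Z$ basis. This is the TT-QNN of [1]. Our angles are twice theirs, which does not change the uniformly random circuit.

Let $X_u,Z_u$ be the Pauli operators on the output wire of $u$, in the Heisenberg picture. They act on the qubits below $u$ and satisfy
$$X_u=\cos\theta_u\,X'_u+\sin\theta_u\,Z'_u,\qquad Z_u=\cos\theta_u\,Z'_u-\sin\theta_u\,X'_u. \tag{1}$$
Here $(X'_u,Z'_u)=(X,Z)$ at a leaf, and at an inner node
$$X'_u=X_{u0}\otimes I,\qquad Z'_u=Z_{u0}\otimes Z_{u1}. \tag{2}$$
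Each pair consists of anticommuting, traceless Hermitian unitaries. The network measures $O_\theta=Z_\varnothing$.

Stars mark quantities of the teacher $\theta^*$. The two equally likely classes are
$$\rho_1=\frac{I+O^*}{2^n},\qquad \rho_0=\frac{I-O^*}{2^n}.$$
A sample is prepared by running the teacher backwards on a random basis state with the prescribed output bit. The *student* network predicts class 1 on outcome $+1$. Its accuracy is $(1+C(\theta))/2$, where
$$C(\theta)=\tau(O_\theta O^*)=\mathrm{Tr}[O_\theta\rho_1].$$
The squared loss of [1], at zero bias, equals $(1-C)^2/4$.

### 3.2 The Optimizing of the Network

**Algorithm 1 (One depth-first sweep).** The input is a precision $\eta$.

1. Draw all angles independently and uniformly from $[0,2\pi)$.
2. Visit the nodes in post-order: the subtree of $u0$, then the subtree of $u1$, then $u$.
3. To *update* a visited node $u$, estimate $C$ within $\eta/2$ at $\theta_u=0,\frac\pi2,\pi,\frac{3\pi}2$, keeping the other angles fixed. Set $\theta_u=\arg\hat\zeta$, where
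$$\hat\zeta=\tfrac12(\hat C_0-\hat C_\pi)+\tfrac i2(\hat C_{\pi/2}-\hat C_{3\pi/2}).$$

The real and imaginary parts of $\hat\zeta$ are parameter-shift derivatives. We measure the conditioning of the teacher by
$$m_v=\min\{|\cos\theta^*_v|,|\sin\theta^*_v|\},\qquad \Lambda=\min_{u\text{ a leaf}}\ \prod_{v\prec u}m_v,$$
where $v\prec u$ means that $v$ is a strict ancestor of $u$.

**Theorem 3.1.** *Let $\varepsilon,p\in(0,1)$.*

1. *For every teacher and every $\theta$, there is a continuous path from $\theta$ to a point with $C=1$ along which $C$ never decreases.*
2. *If $\Lambda>0$, Algorithm 1 with a suitable $\eta$ reaches accuracy $1-\varepsilon$ with probability at least $1-p$. It uses $\mathrm{poly}(n,1/\Lambda,1/\varepsilon,1/p)$ samples and time.*
3. *A uniformly random teacher has $\Lambda\ge p^2/n^6$ with probability at least $1-p$.*

The proof is in Appendix B.

### 3.3 The Number of Training Rounds

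An *$(N,r,k)$-learner* makes at most $N$ measurements in at most $r$ rounds. At the start of a round it chooses all measurements of that round, using earlier outcomes and private randomness. Each measurement is an arbitrary POVM on $k$ fresh samples, with labels of the learner's choice. Only the classical outcomes are kept. Finally, the learner outputs any two-outcome measurement on $n$ qubits as its classifier. Its computation is unrestricted, and adaptivity inside one measurement is free.

**Theorem 3.2.** *For every $k$ there is $c>0$ such that the following holds for all sufficiently large $n$. If*
$$\log(2N)\cdot\log(2r)\le c\log^2 n,$$
*then every $(N,r,k)$-learner has expected accuracy at most $\frac12+n^{-1/30}$ on a uniformly random teacher.*

**Theorem 3.3.** *For $r\ge36\log^2n$, there is an $r$-round learner with $k=1$ that reaches accuracy $1-\varepsilon$ on a uniformly random teacher with probability at least $1-p$. It only runs the student network, and it uses*
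$$n^{O(1+\log n/\log r)}\,\mathrm{poly}(1/\varepsilon,1/p)$$
*samples and time.*

The proofs are in Appendices C and D. A learner has at most $N$ nonempty rounds, so Theorem 3.2 also gives $N\ge n^{\Omega(1)}$ for every $r$. The three theorems therefore imply Theorem 1.1.

The mechanism is visible in (2). A gate below $u1$ influences the output only through a product with $Z_{u0}$. A learner that does not yet know $Z_{u0}$ cannot measure it well, and these losses multiply over all side subtrees. The proof must show that they still multiply under entangled measurements and after parts of the tree have been learned.

## 4 Application: Training Methods for the Binary Classification

The task has no barren plateau in the sense of [1]. In their parametrization, Theorem 3.1 of that paper bounds the mean squared gradient below by $(1+\log n)\alpha(\rho)/(2n)$. Here $\alpha(\rho)$ is the sum of the squared expectations of $X$ and $Z$ on the first qubit. By (1) and (2),
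$$\alpha(\rho_y)=\sin^2\theta^*_\varnothing\prod_{i=1}^{h-1}\cos^2\theta^*_{0^i},$$
which has mean $1/n$. Theorem 3.2 has three consequences for reaching expected accuracy $2/3$.

**Iterative optimizers.** An iteration of the stochastic gradient method of [1] is one round. The same holds for Adam, or for Newton's method with a parameter-shift Hessian. With $n^a$ samples in total, each needs $n^{\Omega(1/a)}$ iterations, whatever its learning rates.

**Layerwise training.** The network has only $1+\log n$ layers. Training them in turn with polylogarithmically many iterations per layer still needs $n^{\Omega(\log n/\log\log n)}$ samples. The depth-first order needs only polynomially many.

**Classical surrogates.** Nonadaptive classical shadows and Bell sampling are one-round protocols, so they need $n^{\Omega(\log n)}$ samples. Polynomially many samples do not suffice even if the data acquisition is redesigned $n^{o(1)}$ times during training. This is consistent with simulability at random parameters, which does not require finding the optimum.

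## 5 Conclusions

On data generated by a random network of the same architecture, the TT-QNN is trainable to a global optimum in polynomial time. Its training loop cannot be compressed to subpolynomially many rounds at polynomial sample cost, and we determined the trade-off up to a constant in the exponent.

The results have limits. The convergence theorem concerns coordinate descent on teacher-generated data. We do not prove convergence of simultaneous gradient descent, or on arbitrary datasets. The polynomial exponents are large and not optimized. For $r<36\log^2n$ we prove only the lower bound. Joint measurements on a growing number of samples remain open.

## A Technical Lemmas

### A.1 Overlaps

Put $a_u=\tau(X_uX_u^*)$ and $b_u=\tau(Z_uZ_u^*)$. Both lie in $[-1,1]$, and $C=b_\varnothing$. Let $(a'_u,b'_u)=(1,1)$ at a leaf and $(a_{u0},\,b_{u0}b_{u1})$ otherwise. Write $c,s,c^*,s^*$ for the cosines and sines of $\theta_u$ and $\theta_u^*$, and set
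$$G_u=\begin{pmatrix}cc^*&ss^*\\ ss^*&cc^*\end{pmatrix}.$$

**Lemma A.1.** *We have $(a_u,b_u)=(a'_u,b'_u)G_u$. Moreover,*
$$C=\beta_ua_u+\gamma_ub_u+\mathrm{const},$$
*where $\beta_u$, $\gamma_u$ and the constant do not depend on the student's angles in the subtree of $u$. Here $(\beta_\varnothing,\gamma_\varnothing)=(0,1)$ and, with $(\beta',\gamma')=(\beta_u,\gamma_u)G_u$,*
$$(\beta_{u0},\gamma_{u0})=(\beta',\gamma'b_{u1}),\qquad(\beta_{u1},\gamma_{u1})=(0,\gamma'b_{u0}). \tag{3}$$
*In particular, $|\beta_u|+|\gamma_u|\le1$.*

*Proof.* Expand the overlaps by (1) and (2). The mixed terms vanish, because $\tau(XZ)=0$ at a leaf and $\tau(Z_{u1})=\tau(Z^*_{u1})=0$ at an inner node. Since $G_u$ is symmetric, $\beta_ua_u+\gamma_ub_u=\beta'a_{u0}+\gamma'b_{u0}b_{u1}$, which gives (3). The last claim follows from $|cc^*|+|ss^*|\le1$. ∎

The *signal* and the *defect* at $u$ are
$$\Delta_u=\big||\beta_u|-|\gamma_u|\big|,\qquad e_u=1-\min\{|a_u|,|b_u|\}.$$
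Let $\bar\Delta_u$ be the signal obtained by replacing every factor $b_{u0}$ in the second formula of (3) by 1. By linearity,
$$\Delta_u=\bar\Delta_u\prod_{v\in R(u)}|b_{v0}|. \tag{4}$$
We also use the following bound for a uniform angle $\theta$, which follows from $\sin t\ge2t/\pi$ on $[0,\pi/2]$:
$$\mathbb E\,|A\cos\theta+B\sin\theta|^{-1/2}\le2(A^2+B^2)^{-1/4}. \tag{5}$$

### A.2 Visibility

A *random operator* is a bounded measurable matrix-valued function of finitely many independent uniform angles. Two random operators are *independent* if they depend on disjoint sets of angles. Define
$$\nu(A)=\sup_{\|T\|_1\le1}\big(\mathbb E\,|\mathrm{Tr}[TA]|^2\big)^{1/2},$$
where $T$ is not random. Let $\nu_*(A)$ be the least constant such that
$$\nu(A\otimes B)\le\nu_*(A)\,\nu(B)$$
for every $B$ independent of $A$, of any dimension. The *visibility* of $A$ is
$$\mathrm{vis}(A)=\inf\sum_i\nu_*(F_i)\;\mathbb E\,\tau|D_i|.$$
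The infimum runs over finite decompositions $A=\sum_iF_i\otimes D_i$. In each term, $D_i$ is Hermitian, and $F_i,D_i$ are independent and act on complementary sets of qubits. These sets may depend on $i$ and may be empty.

**Lemma A.2.**

1. *Visibility is a seminorm. For independent $A,A'$ on disjoint qubits, $\mathrm{vis}(A\otimes A')\le\mathrm{vis}(A)\,\mathrm{vis}(A')$.*
2. *We have $\mathrm{vis}(A)\le\nu_*(A)\le\sup\|A\|$. For Hermitian $A$, also $\mathrm{vis}(A)\le\mathbb E\,\tau|A|$.*
3. *For every fixed measurement, $\mathbb E\sum_x|\tau(M_xA)|\le\mathrm{vis}(A)$.*

*Proof.* By its definition, $\nu_*$ is a seminorm, dominates $\nu$, and is submultiplicative on independent tensor factors. Part 1 follows by adding or tensoring decompositions. Before tensoring, replace any angles on which the decomposed operator does not depend by fresh ones.

For a fixed matrix $F$, the partial trace of $T(F\otimes I)$ over the first factor has trace norm at most $\|F\|\|T\|_1$. Hence
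$$\nu(F\otimes B)\le\|F\|\,\nu(B). \tag{6}$$
Conditioning on $A$ gives $\nu_*(A)\le\sup\|A\|$. The other claims in part 2 use one-term decompositions.

For part 3, consider one term $F\otimes D$, with factors of dimensions $d_F,d_D$. Condition on $D$, with spectral decomposition $\sum_jd_j|j\rangle\langle j|$. The operators $M_{x,j}=\langle j|M_x|j\rangle$ are positive, and $\sum_x\mathrm{Tr}M_{x,j}=d_F$. Therefore
$$\mathbb E_F\sum_x|\tau(M_x(F\otimes D))|\le\frac{\nu(F)}{d_Fd_D}\sum_{j,x}|d_j|\,\mathrm{Tr}M_{x,j}=\nu(F)\,\tau|D|.$$
Average over $D$ and sum over the terms. ∎

## B The Proof of Theorem 3.1

*Proof.* We start with part 2. When Algorithm 1 updates $u$, every angle on which $\bar\Delta_u$ depends still has its initial value. Lemma B.2 and Markov's inequality give
$$\Pr[\exists u:\bar\Delta_u<x]\le\sum_{i=0}^h8^i\sqrt{x/\Lambda}\le2n^3\sqrt{x/\Lambda}.$$
Take $x=\Lambda p^2/(16n^6)$, so that this is at most $p/2$. Put $\Delta=x/2$ and $\eta=\min\{\varepsilon,\Delta^2/(16n)\}$. By Hoeffding's inequality, $O(\eta^{-2}\log(n/p))$ samples per evaluation make all estimates accurate, except with probability $p/2$.

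Outside these two events, all updates are good in the sense of Lemma B.1, by induction along the sweep. Indeed, the side subtrees of $u$ are disjoint and already updated, so their defects sum to at most $2\eta\le1/2$. By (4), $\Delta_u\ge\bar\Delta_u/2\ge\Delta$. Lemma B.1 now gives part 2. Any known lower bound on $\Lambda$ can be used to set $\eta$.

For part 3, (5) gives $\mathbb E\,m_v^{-1/2}\le4$. Independence and a union bound over the leaves yield $\Pr[\Lambda<x]\le n4^h\sqrt x=n^3\sqrt x$.

For part 1, move the angles one at a time in post-order. Suppose that $u$ is a leaf or that its children have defect zero. Then $Q=0$ and $|P|=1$ in (7) below, so $C$ is an affine function of $\cos(\theta_u-\sigma\theta_u^*)$. We can move $\theta_u$ to a maximizer in $\sigma\theta_u^*+\pi\mathbb Z$ without decreasing $C$. This makes $e_u=0$. At the root, the maximum is $C=1$. ∎

**Lemma B.1.** *Let $0<\Delta\le1$ and $\eta=\min\{\varepsilon,\Delta^2/(16n)\}$. Suppose each node is updated once, with all its strict descendants at their final values. Call the update of $u$ good if its estimates are accurate and $\Delta_u\ge\Delta$ at the parameters used for it.*

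*If all updates in the subtree of $u$ are good, then $e_u\le\eta n_u/n$, where $n_u$ is the number of nodes in that subtree. If all updates are good, the final accuracy is at least $1-\varepsilon$.*

*Proof.* We use induction on the height. Let $e'=e_{u0}+e_{u1}$, with $e'=0$ at a leaf. Then $e'\le\eta(n_u-1)/n\le2\eta$ and $\min\{|a'_u|,|b'_u|\}\ge1-e'$. Put
$$\sigma=\mathrm{sign}(a'_ub'_u),\qquad P=\frac{a'_u+\sigma b'_u}2,\qquad Q=\frac{a'_u-\sigma b'_u}2.$$
Thus $|P|-|Q|\ge1-e'\ge1/2$ and $|Q|\le\eta$. By Lemma A.1,
$$\begin{aligned}a_u&=P\cos(\theta_u-\sigma\theta_u^*)+Q\cos(\theta_u+\sigma\theta_u^*),\\ \sigma b_u&=P\cos(\theta_u-\sigma\theta_u^*)-Q\cos(\theta_u+\sigma\theta_u^*).\end{aligned}\tag{7}$$
Hence $C=\mathrm{const}+\mathrm{Re}(\zeta e^{-i\theta_u})$, where
$$\zeta=(\beta_u+\sigma\gamma_u)Pe^{i\sigma\theta_u^*}+(\beta_u-\sigma\gamma_u)Qe^{-i\sigma\theta_u^*}.$$
The estimate satisfies $|\hat\zeta-\zeta|\le\eta$. The first term of $\zeta$ has modulus at least $\Delta/2$ and lies within $2\eta$ of $\hat\zeta$. So the updated angle satisfies $|\sin(\theta_u-\sigma\theta_u^*)|\le4\eta/\Delta$. By (7) and $1-|\cos t|\le\sin^2t$,
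$$e_u\le e'+(4\eta/\Delta)^2\le e'+\eta/n.$$

At the root this gives $|C|\ge1-2\eta$. The constant term is zero there, so $C\ge|\hat\zeta|-\eta\ge-\eta$. Since $\eta\le1/16$, we conclude that $C\ge1-2\eta$. ∎

**Lemma B.2.** *The quantity $\bar\Delta_u$ depends only on the student's angles at strict ancestors of $u$ and in the subtrees of $v1$ for which $v0$ is a prefix of $u$. If these angles are independent and uniform, then*
$$\mathbb E\,\bar\Delta_u^{-1/2}\le4^{|u|}\prod_{v\prec u}m_v^{-1/2}.$$

*Proof.* The first claim follows from (3). Let $(\beta,\gamma)$ be the pair defining $\bar\Delta_v$, and put $b=b_{v1}$. Both are independent of $\theta_v$. We have
$$\bar\Delta_{v0}=\min_\pm\big|cc^*(\beta\pm b\gamma)+ss^*(\gamma\pm b\beta)\big|,\qquad\bar\Delta_{v1}=|ss^*\beta+cc^*\gamma|.$$
For either sign, one of $|\beta\pm b\gamma|$ and $|\gamma\pm b\beta|$ is at least $\bar\Delta_v$. Each of the three sinusoids in $\theta_v$ therefore has amplitude at least $m_v\bar\Delta_v$. By (5), the conditional mean of $\bar\Delta^{-1/2}$ at either child is at most $4(m_v\bar\Delta_v)^{-1/2}$. Iterate from $\bar\Delta_\varnothing=1$. ∎

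## C The Proof of Theorem 3.2

Only the teacher appears here, so we drop the stars. Fix $k$ and set
$$\delta=2^{-k}/25,\qquad\kappa=0.95.$$
Fix an integer $\ell$ with $\kappa^\ell\le\delta$.

A *word* at $u$ is an operator $A_1\otimes\dots\otimes A_k$ with $A_i\in\{I,X_u,Z_u\}$. It acts on $k$ copies of the qubits below $u$, and all factors use the same angles. Its *degree* is the number of factors other than $I$. By Lemma C.1 there is a height $g_0=g_0(k)$ at which every word of positive degree has visibility at most $\delta$, when all angles are random. A *cell* is a subtree whose root has height $g_0$.

For a union of cells $H$, regard the angles in $H$ as random and the others as frozen. Write $\mathbb E_H$ and $\mathrm{vis}_H$ accordingly. Let $V_H(u)$ be the largest value of $\mathrm{vis}_H$ over words of positive degree at $u$. By Lemma A.2, it is at most 1 and is a continuous function of the frozen angles in the subtree of $u$. Let $\bar V_H(u)$ be its mean over those angles.

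*Proof of Theorem 3.2.* We may assume that the learner is deterministic and that $r\le N$. Put $W=h^2/\log(2r)$. The hypothesis gives
$$\log(2r)\le\sqrt c\,h,\qquad\log(2N)\le cW,\qquad h\le\sqrt c\,W. \tag{8}$$
For small $c$ and large $n$, Lemma C.4 provides unions of cells $H_0\supseteq H_1\supseteq\dots\supseteq H_r$.

Define an *ideal experiment*: in round $s$, each measured state $\Omega=\rho_{y_1}\otimes\dots\otimes\rho_{y_k}$ is replaced by $\mathbb E_{H_s}\Omega$. The law of the first $s$ rounds then depends only on the angles outside $H_s$. Given those angles and the outcomes of these rounds, the angles in $H_s$ are still independent and uniform.

Consider a measurement $\{M_x\}$ in round $s$ of the ideal experiment. Condition on the earlier rounds and on the angles outside $H_{s-1}$. This fixes the measurement and its labels. Pass from $\Omega$ to $\mathbb E_{H_s}\Omega$ by averaging one cell at a time, writing $\mathbb E_w$ for the average over the cell with root $w$. The triangle and Jensen inequalities, followed by Lemmas A.2 and C.2, give
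$$\begin{aligned}\tfrac12\,\mathbb E_{H_{s-1}}\sum_x\big|\mathrm{Tr}[M_x(\Omega-\mathbb E_{H_s}\Omega)]\big|&\le\tfrac12\sum_{w}\mathbb E_{H_{s-1}}\sum_x\big|\mathrm{Tr}[M_x(\Omega-\mathbb E_w\Omega)]\big|\\&\le(2n)^k\sum_w\prod_{v\in R(w)}V_{H_{s-1}}(v0).\end{aligned}$$
Here $w$ runs over the cell roots of $H_s$. The last expression does not depend on the earlier outcomes. The side subtrees of $w$ are disjoint, so the mean of each product factorizes. By Lemma C.4, the mean total variation distance is at most $n(2n)^k2^{-c_1W}$.

Run the real and ideal experiments with the same teacher, coupling the outcomes maximally as long as they agree. A union bound shows that they ever disagree with probability at most
$$rN\,n(2n)^k\,2^{-c_1W}\le2^{(2c+(2k+1)\sqrt c-c_1)W}\le1/n,$$
where we used (8) and took $c$ small enough.

A classifier $\{M_0,M_1\}$ has accuracy $\frac12+\frac12\tau((M_1-M_0)O)$. In the ideal experiment, condition on all outcomes and on the angles outside $H_r$. Apply Lemma A.2(3) to the word $O\otimes I\otimes\dots\otimes I$. After averaging, the expected accuracy is at most $\frac12+\frac12\bar V_{H_r}(\varnothing)$. In the real experiment it is therefore at most
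$$\tfrac12+\tfrac12\kappa^{h/2}+\tfrac1n\le\tfrac12+n^{-1/30}.\qquad∎$$

We now prove the lemmas.

**Lemma C.1.** *Let all angles be random, and let $\omega_a(g)$ be the largest visibility of a word of degree between $1$ and $a$ at height $g$. For each $a\le k$, $\omega_a(g)\to0$ as $g\to\infty$.*

*Proof.* **Degree one.** By (1), $X_u$ and $Z_u$ have the same law. Let $u$ be an inner node, let $B$ be independent of its subtree, and put $B'=Z_{u0}\otimes B$. We claim that
$$\nu(Z_u\otimes B)^2\le\tfrac34\,\nu(B')^2. \tag{9}$$
By convexity it suffices to test $T=|\phi\rangle\langle\psi|$ for unit vectors $\phi,\psi$. Averaging over $\theta_u$, and using that $X_{u0}$ and $Z_{u0}$ have the same law, we get after reordering tensor factors
$$\mathbb E|\langle\psi|Z_u\otimes B|\phi\rangle|^2=\tfrac12\mathbb E|\langle\psi|I\otimes B'|\phi\rangle|^2+\tfrac12\mathbb E|\langle\psi|Z_{u1}\otimes B'|\phi\rangle|^2.$$

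Condition on the angles strictly below $u1$. Let $\Pi_\pm$ be the spectral projectors of the Hermitian unitary $iX'_{u1}Z'_{u1}$. By (1),
$$Z_{u1}=e^{i\theta_{u1}}\Pi_+Z'_{u1}\Pi_-+e^{-i\theta_{u1}}\Pi_-Z'_{u1}\Pi_+.$$
Put $p_\pm=\|\Pi_\pm\psi\|$ and $q_\pm=\|\Pi_\pm\phi\|$. By (6) and Minkowski's inequality, the first expectation is at most $(p_+q_++p_-q_-)^2\nu(B')^2$. Averaging over $\theta_{u1}$ removes the cross term in the second, which is then at most $(p_+^2q_-^2+p_-^2q_+^2)\nu(B')^2$. The two coefficients sum to
$$1+2p_+p_-q_+q_-\le3/2.$$
This proves (9). Iterating gives $\nu_*(Z_u)\le(3/4)^{g/2}$, so $\omega_1(g)\le(3/4)^{g/2}$.

**Degree $a\ge2$.** We use induction on $a$. Fix $J<g$ and expand each nonidentity factor along the first $J$ nodes of the spine of $u$. The $l$-th such factor becomes
$$\sum_{S\subseteq\{1,\dots,J\}}w^{(l)}_S\,A_S\otimes\bigotimes_{i\in S}Z_{u0^{i-1}1}.$$
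Here $A_S\in\{X_{u0^J},Z_{u0^J}\}$. Up to sign, $w_S^{(l)}$ is a product of one sine or cosine of each of the $J$ angles. The word is thus a sum over tuples $(S_1,\dots,S_a)$.

If the sets are not all equal, some node $u0^{i-1}1$ carries a word of degree between $1$ and $a-1$. By Lemma A.2, these terms have total visibility at most
$$2^{aJ}\max_{g-J\le g'<g}\omega_{a-1}(g').$$

Let $D$ be the sum of the terms with all sets equal. They are scalar multiples of Hermitian unitaries that are pairwise orthogonal for $\tau$. Since $\mathbb E\cos^4\theta=\mathbb E\sin^4\theta=3/8$ and $\mathbb E\cos^2\theta\sin^2\theta=1/8$,
$$\mathrm{vis}(D)^2\le\mathbb E\,\tau(D^2)\le\sum_S\mathbb E\big(w_S^{(1)}w_S^{(2)}\big)^2\le(3/4)^J.$$
Let $g\to\infty$ and then $J\to\infty$. ∎

**Lemma C.2.** *Let $w$ be the root of a cell in $H$, and let $\Omega=\rho_{y_1}\otimes\dots\otimes\rho_{y_k}$. Then*
$$\mathrm{vis}_H\big(2^{nk}(\Omega-\mathbb E_w\Omega)\big)\le2(2n)^k\prod_{v\in R(w)}V_H(v0).$$

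*Proof.* Expand $O$ by (1) and (2) at the strict ancestors of $w$ only. This gives at most $n$ terms, with frozen coefficients of modulus at most 1. Each term is a tensor product of operators $I,X_u,Z_u$, where $u$ ranges over $w$ and the siblings of nodes on the path to $w$. By (2), a term that acts nontrivially at $w$ contains $Z_{v0}$ for every $v\in R(w)$.

Hence $2^{nk}\Omega=\bigotimes_{l}(I\pm O)$ is a sum of at most $(2n)^k$ tensor products of words. Terms of degree zero at $w$ cancel when we subtract the average. Every other term has positive degree at each $v0$. Its factor at $w$ becomes a word minus its mean, which has norm at most 2. Apply Lemma A.2. ∎

**Lemma C.3.** *Let $j\ge0$ and $d\ge j\ell$, and let $u$ have height at least $g_0+d$. Suppose that $\bar V_H(ux)\le\delta$ for every $x\in\{0,1\}^d$ with at least $j$ ones. Then $\bar V_H(u)\le\delta$. If $j=0$, then $\bar V_H(u)\le\delta\kappa^d$.*

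*Proof.* Expand a word of positive degree at a node $v$ of height greater than $g_0$. There are at most $2^k$ terms, all of positive degree at $v0$. Exactly one has degree zero at $v1$, and its coefficient has modulus at most $\mu=\max\{|\cos\theta_v|,|\sin\theta_v|\}$. Thus
$$V_H(v)\le V_H(v0)\big(\mu+2^kV_H(v1)\big).$$
The three variables on the right are independent, and $\mathbb E\mu=2\sqrt2/\pi<0.91$. Therefore
$$\bar V_H(v1)\le\delta\quad\Longrightarrow\quad\bar V_H(v)\le\kappa\,\bar V_H(v0). \tag{10}$$

The case $j=0$ follows by induction on $d$. For $j\ge1$, use induction on $j$. For $0\le i<\ell$, the node $u0^i1$ satisfies the hypothesis with $j-1$ ones and depth $d-i-1\ge(j-1)\ell$. So (10) applies at $u,u0,\dots,u0^{\ell-1}$ and gives $\bar V_H(u)\le\kappa^\ell\le\delta$. ∎

**Lemma C.4.** *There is $c_1=c_1(k)>0$ such that the following holds. If $h\ge4g_0$ and $\log(2r)\le h/(28\ell)$, there are unions of cells $H_0\supseteq\dots\supseteq H_r$ with $\bar V_{H_r}(\varnothing)\le\kappa^{h/2}$ and*
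$$\prod_{v\in R(w)}\bar V_{H_{s-1}}(v0)\le2^{-c_1h^2/\log(2r)}$$
*for every $1\le s\le r$ and every cell root $w$ of $H_s$.*

*Proof.* Put
$$m=\lceil6\log(2r)\rceil\le7\log(2r),\qquad j=\Big\lfloor\frac h{4\ell m}\Big\rfloor\ge1,\qquad d=j\ell.$$
Split each cell root into blocks, $w=x^0x^1\cdots x^m$, where $x^1,\dots,x^m$ have length $d$. Then $|x^0|=h-g_0-md\ge h/2$. The *type* of $w$ is the string $t\in\{0,1\}^m$ with $t_i=1$ exactly when $x^i$ has at least $j$ ones.

*The sets.* For $U\subseteq\{0,1\}^m$, call $i$ a *shield* of $t$ in $U$ if
$$t_i=1\quad\text{and}\quad(t_1,\dots,t_{i-1},0,1,\dots,1)\in U.$$
Let $U_0=\{0,1\}^m$. Let $U_s$ consist of the $t\in U_{s-1}$ with more than $m/4$ shields in $U_{s-1}$. Let $H_s$ be the union of the cells with type in $U_s$.

Each $U_s$ is upward closed in the coordinatewise order. This follows by induction, because in an upward closed set a shield of $t$ is also a shield of every $t'\ge t$.

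Distinct members of an upward closed set $U$ have distinct sets of shields. To see this, let $t,t'\in U$ first differ at $i$, with $t_i=1$. Then $(t_1,\dots,t_{i-1},0,1,\dots,1)\ge t'$, so $i$ is a shield of $t$. It is not a shield of $t'$.

Each step therefore removes at most $\sum_{i\le m/4}\binom mi\le2^{5m/6}$ types. Since $r<2^{m/6}$, the set $U_r$ is nonempty, and so it contains $(1,\dots,1)$.

*The estimates.* We first note the following fact.

> If $(t_1,\dots,t_i,1,\dots,1)\in U_s$, then $\bar V_{H_s}(x^0x^1\cdots x^i)\le\delta$ whenever the blocks $x^1,\dots,x^i$ have types $t_1,\dots,t_i$.

For $i=m$ this is the choice of $g_0$. Lemma C.3 gives the step from $i$ to $i-1$.

Taking $s=r$ and $i=0$ shows that $\bar V_{H_r}\le\delta$ at every node of depth $|x^0|$. The last claim of Lemma C.3 then gives $\bar V_{H_r}(\varnothing)\le\kappa^{h/2}$.

Now let $w$ be a cell root of $H_s$, and let $i$ be a shield of its type in $U_{s-1}$. By upward closure, the fact applies to both possible types of block $i$. Thus $\bar V_{H_{s-1}}(x^0\cdots x^{i-1}x)\le\delta$ for every $x\in\{0,1\}^d$.

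A one in position $q$ of $x^i$ corresponds to a right turn $v$ of $w$. By the last claim of Lemma C.3,
$$\bar V_{H_{s-1}}(v0)\le\delta\kappa^{d-q}\le\kappa^{d-q+1}.$$
The block has at least $j$ ones, so it contributes a factor of at most $\kappa^{1+\dots+j}\le\kappa^{j^2/2}$. There are more than $m/4$ shields, and $j\ge h/(8\ell m)$. The whole product is therefore at most
$$\kappa^{mj^2/8}\le\kappa^{h^2/(512\ell^2m)}.$$
Take $c_1=\log(1/\kappa)/(3584\,\ell^2)$. ∎

## D The Proof of Theorem 3.3

The schedule starts the subtree of $u1$ before the subtree of $u0$ is finished. Let $L=\lceil2h/\log r\rceil$, so that $1\le L\le h$. Define
$$\lambda_g=2^{\lceil g/L\rceil},\qquad T_0=1,\qquad T_g=T_{g-1}+\lambda_g+1.$$
Set $s(\varnothing)=0$. For an inner node $u$ of height $g$, set $s(u0)=s(u)$ and $s(u1)=s(u)+\lambda_g$. A node $u$ of height $g$ is updated in round $s(u)+T_g$, which is later than the rounds of both its children. Summing the recursion gives
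$$T_{iL}\le3L\,2^i\qquad(i\ge0). \tag{11}$$

The update of $u$ is step 3 of Algorithm 1, run at its own parameter setting. A node takes its final value if it was updated in an earlier round and lies below $u$ or in a side subtree of $u$. Every other node except $u$ receives a fresh uniform angle.

Let $S_u$ be the set of nodes that lie on the spine of some $v0$ with $v\in R(u)$ and were not updated in an earlier round. This set is determined by the schedule.

*Proof of Theorem 3.3.* By (11), the number of rounds is
$$T_h\le6L\,2^{h/L}\le6h\sqrt r\le r.$$

Fix $u$. Condition on the teacher and on the earlier rounds, and suppose that their updates were good in the sense of Lemma B.1, for a value of $\Delta$ chosen below. Every finished subtree then has $|a|,|b|\ge1/2$ at its root.

For $x\in S_u$, Lemma A.1 shows that $a_x$ and $b_x$ are sinusoids in the fresh angle $\theta_x$, with amplitude at least $m_x|a'_x|$. Here $a'_x=a_{x0}$, or $a'_x=1$ at a leaf. Applying (5) along the spine of $v0$ gives
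$$\mathbb E\,|b_{v0}|^{-1/2}\le\sqrt2\prod_{x\in S_u\cap\,\mathrm{spine}(v0)}2m_x^{-1/2}.$$
The factors in (4) depend on disjoint sets of fresh angles. Together with Lemma B.2, this yields
$$\mathbb E\,\Delta_u^{-1/2}\le4^h\,2^{h/2}\,2^{|S_u|}\prod_{v\prec u}m_v^{-1/2}\prod_{x\in S_u}m_x^{-1/2}.$$

The right side depends only on the teacher, through distinct nodes. Since $\mathbb E\,m_x^{-1/2}\le4$, Lemma D.1 bounds its mean by $2^{35hL}$. Therefore
$$\Pr[\text{all earlier rounds are good and }\Delta_u<\Delta]\le2^{35hL}\sqrt\Delta.$$

Choose $\sqrt\Delta=p\,2^{-35hL}/(4n)$, take $\eta$ as in Lemma B.1, and use $O(\eta^{-2}\log(n/p))$ samples per evaluation. A union bound shows that all updates are good with probability at least $1-p$. Lemma B.1 then gives accuracy $1-\varepsilon$. The cost is $2^{O(hL)}\,\mathrm{poly}(1/\varepsilon,1/p)$, and $L\le1+2\log n/\log r$. ∎

**Lemma D.1.** *For every node $u$, $|S_u|\le10hL$.*

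*Proof.* Put a right turn of height $g$ in band $\lceil g/L\rceil$. Let $v$ be the $l$-th lowest right turn of $u$ in band $i$, so that $1\le l\le L$. Then $s(u)\ge s(v)+l2^i$. Set
$$i'=i-\lceil\log(3L/l)\rceil.$$

All nodes on the spine of $v0$ have starting time $s(v)$. If $i'\ge0$, then (11) shows that those of height at most $i'L$ are updated by round $s(v)+l2^i$, hence before $u$. Whatever the sign of $i'$, this spine therefore contributes at most $(i-i')L\le L\log(6L/l)$ nodes to $S_u$.

One band contributes at most
$$L\sum_{l=1}^L\log\frac{6L}l=L\log\frac{(6L)^L}{L!}\le L^2\log(6e)\le5L^2.$$
There are at most $\lceil h/L\rceil\le2h/L$ bands. ∎
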